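\documentclass[final,reqno]{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}
\hypersetup{hidelinks}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ReLU}{ReLU}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dua}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[A short proof of network approximation in DFT]
{A short proof of the network approximation theorem for regularized density
functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

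\begin{document}

\begin{abstract}
We give a short proof of the theorem of Laestadius and Oster on the
approximation of $p$-Moreau--Yosida regularized functionals, and of their
energies, by convex finite-rank ReLU networks. The only result quoted is the
algebraic Hahn--Banach theorem. We use neither the continuity and
subdifferentiability theorems of convex analysis nor the calculus of
conjugates. The argument is valid in every normed space, bounds the size of the
network by a covering number at an explicit scale, and replaces the sum of the
localization and network errors by their maximum. We also recover the uniform
convergence of canonical and grand-canonical energies on compact classes of
potentials.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:introduction}

In density-functional theory (DFT), ground-state energies are computed by
minimizing a convex universal functional of the density plus a linear
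potential term \cite{Lieb,LLS}. The universal functional is nowhere continuous
on its domain \cite{Lammert,LO}. Moreau--Yosida regularization removes this
defect and changes the energy by a known amount \cite{Kvaal}.

Laestadius and Oster \cite{LO} used this regularization to justify
neural-network approximation in DFT. Their main theorem
\cite[Theorem~2.13]{LO} makes two assertions. First, a convex functional
regularized on an affine subspace of a Banach space has a convex, nonnegative,
finite-rank ReLU minorant that is $\delta$-accurate on a given compact set $K$.
Second, minimizing over $K$ with this network gives the exact energy, after an
explicit correction, up to an error $\tau+\delta$. Here $\tau$ is the cost of
restricting the minimization to $K$.

The proof in \cite{LO} passes through three intermediate results. The
regularized functional is shown to be continuous by quoting the local Lipschitz
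theorem for convex functions \cite[Corollary~2.2.12]{Zalinescu}. The network is
then obtained from the subdifferentiability of continuous convex functions
\cite[Theorem~2.4.9]{Zalinescu} and from an open cover defined by the errors of
the supporting hyperplanes. Finally, both energies are rewritten as Fenchel
conjugates, and the conjugate of the regularized functional is computed.

We know of no other proof in this generality. Kratsios \cite{Kratsios} treats
Lipschitz convex functionals on compact convex subsets of a Hilbert space, using
a convex extension, a minimax theorem and a discretization of a dual ball. His
networks need only function values, but he does not assert a global lower bound
or consider energies. Finite-dimensional approximation rates are given in
\cite{BGS,ParkKim}.

The aim of this paper is to prove the theorem directly. The simplification
comes from applying the Hahn--Banach theorem \emph{before} anything is known
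about continuity. This gives a supporting linear functional at each point,
possibly unbounded. One trial point in the infimum that defines the
regularization then bounds all these functionals on $K$ by the same explicit
constant. Continuity of the slopes, continuity of the regularized functional on
$K$, and accuracy of the network all follow from this one bound.

The individual devices are classical, and our contribution is their
arrangement. The networks are maxima of supporting hyperplanes, as in
\cite{LO}. Placing the hyperplanes on a net is standard for Lipschitz convex
functions \cite{BGS}, and is mentioned in \cite[Remark~2.8]{LO} under an
additional hypothesis on the subgradients. Bounding a slope by testing it on a
ball is a textbook step, see e.g.\ \cite[Section~3.4]{Lattimore}. The change of
variables used for the energy is the one behind Moreau's rule for infimal
convolutions \cite{Moreau}, and it also appears in \cite{LO}.

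\subsection*{Contributions}
\noindent We obtain the following.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item \emph{A direct proof.}
 Theorem~\ref{thm:main} contains \cite[Theorem~2.13]{LO} in full. It rests on
 one lemma, whose proof takes a few lines (Lemma~\ref{lem:net}). The same lemma
 gives the approximation theorem for general continuous convex functionals
 (Corollary~\ref{cor:continuous}).
 \item \emph{Explicit bounds.}
 At no extra cost, the proof bounds the number of affine pieces and places the
 corrected energy error in the interval $[-\tau,\delta-\tau)$.
 \item \emph{Consequences for DFT.}
 The canonical and grand-canonical convergence results follow from one
 argument, which does not quote the continuity of the ground-state energy
 (Corollary~\ref{cor:dft} and Proposition~\ref{prop:uniform}).
\end{enumerate}

The abstract results are stated in Section~\ref{sec:abstract} and applied to
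DFT in Section~\ref{sec:dft}. Section~\ref{sec:proofs} contains the proofs.

\subsection*{AI use disclosure}
\noindent This paper was written by the large language model Claude
(Anthropic).

\section{Abstract framework}\label{sec:abstract}

All vector spaces are real, and all compact sets are nonempty.

\subsection{Network approximation on finite nets}\label{sec:networks}

By a \emph{network with $M$ pieces} on a normed space $Y$ we mean a function
\begin{equation}\label{eq:network}
 \NN=\max\{0,h_1,\ldots,h_M\},
\end{equation}
where $h_1,\ldots,h_M:Y\to\RR$ are continuous and affine. It is continuous,
convex and nonnegative. It is also a finite-rank ReLU network in the sense of
\cite{LO}, that is, an ordinary ReLU network applied to finitely many
continuous affine features. Indeed, $\NN=m_M$, where $m_0=0$ and
$m_i=m_{i-1}+\ReLU(h_i-m_{i-1})$, and the identity $t=\ReLU(t)-\ReLU(-t)$
carries values from one layer to the next.

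An \emph{$s$-net} of a compact set $K$ is a finite subset of $K$ such that the
open balls of radius $s$ about its points cover $K$. We write $\cov(K,s)$ for
the least size of an $s$-net.

The following statement is the Hahn--Banach extension theorem
\cite[Theorem~III.5]{ReedSimon} for the subspace $\{0\}$. It involves no
topology.

\begin{theorem}[Hahn--Banach]\label{thm:HB}
If $Y$ is a vector space and $k:Y\to\RR$ is convex with $k(0)=0$, then there is
a linear map $a:Y\to\RR$ with $a\le k$.
\end{theorem}

\begin{remark}
Many texts assume that $k$ is sublinear, e.g.\ \cite[Theorem~1.1]{Brezis}. The
usual reduction to that case replaces $k$ by $P(w)=\inf_{t>0}t\,k(w/t)\le k(w)$.
This function is positively homogeneous. For $s,t>0$, convexity gives
\[
 (s+t)\,k\Bigl(\frac{u+w}{s+t}\Bigr)\le s\,k(u/s)+t\,k(w/t).
\]
The case $u=-w$, $s=1$ shows that $P(w)\ge-k(-w)>-\infty$, and the infimum over
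$s$ and $t$ shows that $P$ is subadditive.
\end{remark}

The next lemma turns an upper bound on a convex function into a network. No
continuity is assumed.

\begin{lemma}\label{lem:net}
Let $Y$ be a normed space, $f:Y\to[0,+\infty)$ convex, $K\subset Y$ compact, and
$r,L>0$. Suppose that
\begin{equation}\label{eq:upper}
 f(z+w)\le rL\qquad\text{whenever }z\in K\text{ and }\norm{w}\le r.
\end{equation}
Then $f|_K$ is $L$-Lipschitz. For every $\delta>0$, there is a network $\NN$
with $\cov(K,\delta/(2L))$ pieces such that $\NN\le f$ on $Y$ and
$f-\NN<\delta$ on $K$.
\end{lemma}

A first consequence is \cite[Theorem~2.5]{LO}, which we shall not need later.

\begin{corollary}\label{cor:continuous}
Let $Y$ be a normed space and $f:Y\to[0,+\infty)$ continuous and convex. Given a
compact $K\subset Y$ and $\delta>0$, some network satisfies $0\le\NN\le f$ on
$Y$ and $f-\NN<\delta$ on $K$.
\end{corollary}

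\subsection{Regularization on an affine subspace}\label{sec:regularization}

Let $X$ be a normed space, $Y\subset X$ a linear subspace with the induced
norm, and $\mathcal A=\bar\rho+Y$ for some $\bar\rho\in X$. Let
$G:X\to[0,+\infty]$ be convex and finite at some point $\rho_0\in\mathcal A$.
This is the setting of \cite{LO}, except that $X$ need not be complete and $Y$
need not be closed.

Fix $\epsilon>0$ and $1<p<\infty$, and put $q=p/(p-1)$. For $\zeta\in Y$, set
$g(\zeta)=G(\bar\rho+\zeta)$. The \emph{$p$-Moreau--Yosida regularization} of
$g$ is
\begin{equation}\label{eq:envelope}
 g^\epsilon(\zeta)
 =\inf_{\xi\in Y}\Bigl\{g(\xi)+\frac{\norm{\zeta-\xi}^p}{p\epsilon}\Bigr\},
 \qquad\zeta\in Y.
\end{equation}
The exact and regularized energies of $v\in X^*$ are
\[
 E_{\mathcal A}(v)=\inf_{\zeta\in Y}\{g(\zeta)+\dua{v}{\bar\rho+\zeta}\},
 \qquad
 E^\epsilon_{\mathcal A}(v)
 =\inf_{\zeta\in Y}\{g^\epsilon(\zeta)+\dua{v}{\bar\rho+\zeta}\}.
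\]
Both lie in $[-\infty,+\infty)$, since $g^\epsilon\le g$ and
$G(\rho_0)<+\infty$. The \emph{regularization correction} is
\[
 \kappa_\epsilon(v)=\frac{\epsilon^{q-1}}{q}\norm{v|_Y}_{Y^*}^q.
\]
In \cite{LO}, the norm of $v|_Y$ is written $\norm{[v]}_{Y^*}$, following the
usual identification of $Y^*$ with $X^*/Y^\perp$.

\subsection{The error estimate}\label{sec:estimate}

Let $K\subset\mathcal A$ be compact and put $K_Y=K-\bar\rho$. For $v\in X^*$ and
a continuous function $\NN:Y\to\RR$, define
\[
 E^\epsilon_K(v)
 =\inf_{\zeta\in K_Y}\{g^\epsilon(\zeta)+\dua{v}{\bar\rho+\zeta}\},
 \qquad
 E_{\NN,K}(v)=\min_{\zeta\in K_Y}\{\NN(\zeta)+\dua{v}{\bar\rho+\zeta}\}.
\]
The \emph{localization error} is
$\tau^\epsilon_{\mathcal A,K}(v)=E^\epsilon_K(v)-E^\epsilon_{\mathcal A}(v)\ge0$.
The size of the network will be governed by the constant
\begin{equation}\label{eq:L}
 L=G(\rho_0)+\frac1{p\epsilon}
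   \Bigl(1+\max_{\rho\in K}\norm{\rho-\rho_0}\Bigr)^p.
\end{equation}

\begin{theorem}[Network and energy approximation]\label{thm:main}
Let $\delta>0$.
\begin{enumerate}[label=\textup{(\roman*)}]
 \item The infimum defining $E^\epsilon_K(v)$ is attained, and there is a
 network $\NN$ of the form \eqref{eq:network}, with $\cov(K,\delta/(2L))$
 pieces, such that
 \begin{equation}\label{eq:approx}
  0\le\NN\le g^\epsilon\quad\text{on }Y,
  \qquad
  0\le g^\epsilon-\NN<\delta\quad\text{on }K_Y.
 \end{equation}
 \item For every $v\in X^*$,
 $E^\epsilon_{\mathcal A}(v)=E_{\mathcal A}(v)-\kappa_\epsilon(v)$.
 \item If $\NN$ is any continuous function satisfying \eqref{eq:approx} and
 $E_{\mathcal A}(v)>-\infty$, then
 \begin{equation}\label{eq:two-sided}
  -\tau^\epsilon_{\mathcal A,K}(v)
  \le E_{\mathcal A}(v)-E_{\NN,K}(v)-\kappa_\epsilon(v)
  <\delta-\tau^\epsilon_{\mathcal A,K}(v).
 \end{equation}
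 In particular,
 \begin{equation}\label{eq:absolute}
  \bigl|E_{\mathcal A}(v)-E_{\NN,K}(v)-\kappa_\epsilon(v)\bigr|
  \le\max\{\tau^\epsilon_{\mathcal A,K}(v),\delta\}
  \le\tau^\epsilon_{\mathcal A,K}(v)+\delta.
 \end{equation}
\end{enumerate}
\end{theorem}

The existence of a network satisfying \eqref{eq:approx} and the outer
inequality in \eqref{eq:absolute} make up \cite[Theorem~2.13]{LO}. Part~(ii) is
the shift identity of \cite[Proposition~2.12]{LO}.

\begin{remark}
The proof has three ingredients: the Hahn--Banach theorem, a finite net, and
the identity (ii). Each can be recovered from the conclusions of
\cite[Theorem~2.13]{LO}, and is in that sense unavoidable.
\begin{enumerate}[label=\textup{(\alph*)}]
 \item Let $Y=X\ne\{0\}$ and $\bar\rho=0$, and let $G$ vanish at $0$ and equal
 $+\infty$ elsewhere. Then $g^\epsilon=\norm{\cdot}^p/(p\epsilon)$. For
 $K=\{e\}$ with $\norm e=1$ and $\delta=1/(p\epsilon)$, \eqref{eq:approx} gives
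 $\NN(e)>0=\NN(0)$. Hence every nonzero Banach space has a nonzero bounded
 linear functional. Luxemburg and V\"ath \cite{LV} proved that this statement
 implies the Hahn--Banach theorem.
 \item In the same example, let $X$ be a Hilbert space and $p=2$. If $h$ is an
 affine minorant of $g^\epsilon$ with slope $a$, completing the square gives
 $g^\epsilon-h\ge\norm{\,\cdot-\epsilon a}^2/(2\epsilon)$. A set on which a
 minorant network with $M$ pieces is $\delta$-accurate is therefore covered by
 $M+1$ balls of radius $\sqrt{2\epsilon\delta}$. Compare
 \cite[Theorem~8.1]{Pirani} in Euclidean space.
 \item If $E_{\mathcal A}(v)$ and $E^\epsilon_{\mathcal A}(v)$ are finite, then
 \eqref{eq:approx} and the outer inequality in \eqref{eq:absolute} show that
 the two sides of (ii) differ by at most
 $2\tau^\epsilon_{\mathcal A,K}(v)+2\delta$. This is arbitrarily small for
 small $\delta$ and suitable one-point sets $K$.
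\end{enumerate}
\end{remark}

\section{Application to density-functional theory}\label{sec:dft}

\subsection{Universal functionals and network energies}

Let $X=L^1(\RR^3)\cap L^3(\RR^3)$, with any norm equivalent to
$\max\{\norm{\cdot}_{L^1},\norm{\cdot}_{L^3}\}$. Its dual is
$X^*=L^\infty(\RR^3)+L^{3/2}(\RR^3)$. For $\nu>0$, put
\begin{gather*}
 Y=\Bigl\{\rho\in X:\int_{\RR^3}\rho=0\Bigr\},
 \qquad
 \mathcal A_\nu=\Bigl\{\rho\in X:\int_{\RR^3}\rho=\nu\Bigr\},\\
 \mathcal I_\nu=\{\rho\in\mathcal A_\nu:\rho\ge0,\ \sqrt\rho\in H^1(\RR^3)\}.
\end{gather*}
Let $F(\rho)$ be the infimum of the kinetic plus Coulomb energy over fermionic
states with density $\rho$, the one-body kinetic operator being $-\Delta$. In
the \emph{canonical} case, $\nu=N$ is an integer and the infimum runs over mixed
$N$-particle states. In the \emph{grand-canonical} case, it runs over
Fock-space states that commute with the particle number.

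We use the following published facts, which hold in both cases
\cite{HO,Lieb,LLS}. The functional $F:X\to[0,+\infty]$ is convex and lower
semicontinuous. The points of $\mathcal A_\nu$ at which it is finite are exactly
those of $\mathcal I_\nu$, and
\begin{equation}\label{eq:HO}
 F(\rho)\ge\int_{\RR^3}|\nabla\sqrt\rho|^2,\qquad\rho\in\mathcal I_\nu.
\end{equation}
The ground-state energy at particle number, or mean particle number, $\nu$ is
\[
 E(v)=\inf_{\rho\in\mathcal I_\nu}\{F(\rho)+\dua v\rho\}.
\]
We apply Section~\ref{sec:abstract} with $G=F$, $\mathcal A=\mathcal A_\nu$ and
a fixed $\bar\rho=\rho_0\in\mathcal I_\nu$. Then $E_{\mathcal A}=E$. Since
$Y^\perp$ consists of the constants,
$\norm{v|_Y}_{Y^*}=\inf_{c\in\RR}\norm{v+c}_{X^*}$. The next statement contains
\cite[Corollaries~3.2 and~3.4]{LO}.

\begin{corollary}\label{cor:dft}
In both cases, for every compact $K\subset\mathcal A_\nu$ and all
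$\epsilon,\delta>0$, there is a network satisfying \eqref{eq:approx}. Every
continuous function satisfying \eqref{eq:approx} obeys \eqref{eq:two-sided} and
\eqref{eq:absolute} for all $v\in X^*$.
\end{corollary}

\subsection{Uniform approximation on classes of potentials}

We finally recover \cite[Proposition~3.5]{LO} and its grand-canonical version.
As in \cite{LO}, the localization set is the convex hull of finitely many
approximate minimizers. Here they are selected by a net of potentials.

\begin{proposition}\label{prop:uniform}
Let $\mathcal V\subset X^*$ be norm compact and $\eta>0$. In both cases, there
is a compact convex set $K_\eta\subset\mathcal I_\nu$ with
\begin{equation}\label{eq:localization}
 0\le\min_{\rho\in K_\eta}\{F(\rho)+\dua v\rho\}-E(v)\le\eta,
 \qquad v\in\mathcal V.
\end{equation}
For all $\epsilon,\delta>0$, every network satisfying \eqref{eq:approx} with
$K=K_\eta$ obeys
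\begin{equation}\label{eq:uniform}
 \sup_{v\in\mathcal V}|E(v)-E_{\NN,K_\eta}(v)|
 \le\max\Bigl\{\eta,\ \delta+\max_{v\in\mathcal V}\kappa_\epsilon(v)\Bigr\}.
\end{equation}
The right-hand side tends to zero as $\epsilon,\delta,\eta\to0$.
\end{proposition}

\section{Proofs}\label{sec:proofs}

\subsection{Proofs for Section~\ref{sec:networks}}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
For $z\in K$, Theorem~\ref{thm:HB} gives a linear map $a_z:Y\to\RR$ with
\[
 a_z(w)\le f(z+w)-f(z),\qquad w\in Y.
\]
For $\norm w\le r$, the right-hand side is at most $rL$, by \eqref{eq:upper} and
$f\ge0$. Hence $\norm{a_z}_{Y^*}\le L$, and $h_z=f(z)+a_z(\,\cdot-z)$ is a
continuous affine minorant of $f$ on $Y$. For $y,z\in K$, we thus have
\begin{equation}\label{eq:chain}
 f(y)\ge h_z(y)\ge f(z)-L\norm{y-z}.
\end{equation}
As $y$ and $z$ may be exchanged, $f|_K$ is $L$-Lipschitz. The second inequality
in \eqref{eq:chain} then gives $h_z(y)\ge f(y)-2L\norm{y-z}$. So
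$\NN=\max\{0,h_{z_1},\ldots,h_{z_M}\}$ has the required properties for any
$\delta/(2L)$-net $z_1,\ldots,z_M$ of $K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:continuous}]
Put $B=1+\max_Kf$. The open set $\{f<B\}$ contains the compact set $K$. For some
$r>0$, it therefore contains all points at distance at most $r$ from $K$. Apply
Lemma~\ref{lem:net} with $L=B/r$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:estimate}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) The expression minimized in \eqref{eq:envelope} is nonnegative and jointly
convex in $(\zeta,\xi)$, so $g^\epsilon$ is nonnegative and convex. The trial
point $\xi=\rho_0-\bar\rho$ gives
\[
 g^\epsilon(\zeta)
 \le G(\rho_0)+\frac{\norm{\bar\rho+\zeta-\rho_0}^p}{p\epsilon}<+\infty,
 \qquad\zeta\in Y.
\]
Thus Lemma~\ref{lem:net} applies to $g^\epsilon$ and $K_Y$, with $r=1$ and $L$
as in \eqref{eq:L}. It provides the network. It also shows that
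$g^\epsilon|_{K_Y}$ is continuous, so the infimum over $K_Y$ is attained.

(ii) Insert \eqref{eq:envelope} into the definition of
$E^\epsilon_{\mathcal A}(v)$ and write $\zeta=\xi+w$. The variables $\xi$ and
$w$ separate. With $s=\norm{v|_Y}_{Y^*}$, we obtain
\[
 E^\epsilon_{\mathcal A}(v)
 =E_{\mathcal A}(v)
  +\inf_{w\in Y}\Bigl\{\frac{\norm w^p}{p\epsilon}+\dua vw\Bigr\}
 =E_{\mathcal A}(v)+\inf_{t\ge0}\Bigl\{\frac{t^p}{p\epsilon}-st\Bigr\},
\]
because $-st$ is the infimum of $\dua vw$ over the ball $\norm w\le t$ in $Y$.
The last infimum is attained at $t=(\epsilon s)^{q-1}$ and equals
$-\epsilon^{q-1}s^q/q=-\kappa_\epsilon(v)$.

(iii) By (ii), all the energies involved are finite, and
\[
 E_{\mathcal A}(v)-E_{\NN,K}(v)-\kappa_\epsilon(v)
 =\bigl[E^\epsilon_K(v)-E_{\NN,K}(v)\bigr]-\tau^\epsilon_{\mathcal A,K}(v).
\]
The bracket is nonnegative because $\NN\le g^\epsilon$. It is less than $\delta$
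because $g^\epsilon<\NN+\delta$ at a point where the minimum $E_{\NN,K}(v)$ is
attained. This is \eqref{eq:two-sided}, and \eqref{eq:absolute} follows.
\end{proof}

\subsection{Proofs for Section~\ref{sec:dft}}

Both proofs use a form bound of the standard kind, cf.\ \cite{Lieb}: for every
compact $\mathcal V\subset X^*$, there is a constant $D>0$ such that
\begin{equation}\label{eq:form}
 |\dua v\rho|\le\tfrac12F(\rho)+D,
 \qquad v\in\mathcal V,\quad\rho\in\mathcal I_\nu.
\end{equation}

\begin{proof}[Proof of \eqref{eq:form}]
On $\mathcal I_\nu$ we have $\norm\rho_{L^1}=\nu$ and
$\norm\rho_{L^3}=\norm{\sqrt\rho}_{L^6}^2$. By the Sobolev inequality and
\eqref{eq:HO}, there is $C>0$ such that
\begin{equation}\label{eq:coercive}
 \norm\rho_X\le C\bigl(1+F(\rho)\bigr),\qquad\rho\in\mathcal I_\nu.
\end{equation}
Truncating the $L^{3/2}$ part of a potential shows that $L^\infty$ is dense in
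$X^*$. Hence $\mathcal V$ is covered by finitely many balls of radius $1/(2C)$
with centers $u_1,\ldots,u_n\in L^\infty$. For $v$ in the $j$th ball,
\[
 |\dua v\rho|\le|\dua{u_j}\rho|+\frac{\norm\rho_X}{2C}
 \le\nu\norm{u_j}_{L^\infty}+\tfrac12\bigl(1+F(\rho)\bigr).
\]
We may take $D=\frac12+\nu\max_j\norm{u_j}_{L^\infty}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dft}]
The bound \eqref{eq:form} with $\mathcal V=\{v\}$ gives $E(v)\ge-D>-\infty$. So
Theorem~\ref{thm:main} applies to every $v\in X^*$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:uniform}]
For $v\in\mathcal V$, pick $\rho_v\in\mathcal I_\nu$ with
$F(\rho_v)+\dua v{\rho_v}\le E(v)+\eta/3$. Applying \eqref{eq:form} to $\rho_v$
and to $\rho_0$ gives
\[
 \tfrac12F(\rho_v)-D\le E(v)+\frac\eta3\le\tfrac32F(\rho_0)+D+\frac\eta3.
\]
By \eqref{eq:coercive}, it follows that
$\norm{\rho_v}_X\le\Lambda:=C(1+3F(\rho_0)+4D+\eta)$. For $v,w\in\mathcal V$, we
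thus have the following analogue of \eqref{eq:chain}:
\[
 E(v)\le F(\rho_w)+\dua v{\rho_w}\le E(w)+\frac\eta3+\Lambda\norm{v-w}_{X^*}.
\]
Bounding $E(w)$ by the same chain with $v$ and $w$ exchanged, we find
\[
 F(\rho_w)+\dua v{\rho_w}\le E(v)+\frac{2\eta}3+2\Lambda\norm{v-w}_{X^*}.
\]
Let $w_1,\ldots,w_J$ be an $\eta/(6\Lambda)$-net of $\mathcal V$, and put
$K_\eta=\conv\{\rho_{w_1},\ldots,\rho_{w_J}\}$. This compact convex set lies in
$\mathcal I_\nu$ because $F$ is convex. The last display gives
\eqref{eq:localization}, where the minimum exists because $F$ is lower
semicontinuous.

Now let $\NN$ satisfy \eqref{eq:approx} with $K=K_\eta$, and let
$v\in\mathcal V$. Since $\NN\le g^\epsilon\le g$, \eqref{eq:localization} gives
$E(v)-E_{\NN,K_\eta}(v)\ge-\eta$. By \eqref{eq:two-sided},
$E(v)-E_{\NN,K_\eta}(v)<\delta+\kappa_\epsilon(v)$. These two bounds prove
\eqref{eq:uniform}.
\end{proof}

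\end{document}
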